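# CONSERVATION LAWS OF THE DIAGONAL NATURAL GRADIENT IN QUANTUM CIRCUITS: NONLINEAR INVARIANTS AND THE LIMITS OF RANK SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parameter direction that is invisible to the output of a parameterized quantum circuit (PQC) need not give a conservation law. Anonymous (2026) proved this for Euclidean gradient flow on a class of two-layer Clifford circuits, where the Lie-closure rank exceeds the Jacobian rank by up to $n-1$ on $n$ qubits. We study how far this separation extends to other optimizers. Under the undamped diagonal natural gradient flow, with the Fisher metric of Haar-random inputs, the generic gap is zero throughout the class: each missing direction yields an explicit nonlinear law. In contrast, if the Euclidean gap is positive, then every smooth positive definite preconditioner of bounded condition number leaves a gap on an open set. We then develop a pole criterion that proves completeness for the diagonal flow in two families of arbitrary depth, at generic parameters. The Strongly Entangling circuit on $n\ge3$ qubits, with range-one CNOT rings and readout $Z_1Z_n$, has exactly $4n-3$ independent laws at every depth $L\ge2$, one of them nonlinear. For matchgate rotation circuits on $N$ Majorana modes with a one-Majorana readout, all laws can be read from a weighted forest. At most $N-2$ are nonlinear, and this bound is attained.

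## 1 INTRODUCTION

A conservation law is a function of the parameters that training cannot change, whatever the data. Marcotte et al. (2023) showed that the number of independent laws is the codimension of the Lie closure of the training vector fields. These fields depend on the optimizer as well as the model, so a count obtained for one optimizer may fail for another.

**Rank Separation.** Anonymous (2026) brought this framework to PQCs trained by Euclidean gradient flow. Their complete families of laws are linear. For two-layer Clifford circuits, they showed that up to $n-1$ further directions are invisible at each generic point and yet give no law. We ask whether this gap belongs to the circuit or to the optimizer.

**Quantum Natural Gradient.** Stokes et al. (2020) precondition the gradient by a quantum metric, and in practice use its diagonal or block-diagonal part. The full pseudoinverse keeps updates in the row space of the Jacobian (Marcotte et al., 2024), so it offers no new directions of motion. The diagonal approximation does change the directions, and we show that this can create invariants.

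**Challenges.** The diagonal metric has zeros, so the training fields are rational functions with poles. Direct bracket calculations are impractical in deep circuits. We use the poles themselves: unless one linear dependence holds along a pole, repeated brackets raise its order without bound, which excludes a law. A lower bound for general preconditioners needs a global argument, since near a regular point some metric always removes the gap.

**Contribution.** We prove three groups of results.

(i) The diagonal natural gradient closes the generic rank gap for every circuit in the two-layer Clifford class. The additional laws are explicit and nonlinear (Theorem 4.1).

(ii) No smooth positive definite preconditioner of bounded condition number removes a positive gap everywhere in that class. Any positive damping of the diagonal natural gradient restores the whole generic gap (Theorem 4.2).

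(iii) We determine all generic laws of the diagonal flow, at arbitrary depth, for range-one Strongly Entangling circuits with $n\ge3$ and readout $Z_1Z_n$ (Corollary 4.4), and for matchgate rotation circuits with a one-Majorana readout (Theorem 4.5).

**Notation.** On $\mathrm{Herm}(2^n)$ we use $\langle A,B\rangle=2^{-n}\mathrm{tr}(AB)$. At complex parameters, inner products and transposes are extended *bilinearly*. The weight of a Pauli string is the size of its support, and strings are compared up to phase. *Generic* means on an open dense set.

**Organization.** Section 2 fixes the circuits and flows. Section 3 gives a nonlinear law and the pole criterion, and Section 4 applies them. Related work and proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Quantum Circuits

A circuit $U(\theta)$ with readout $M_0$ predicts $F_\rho=\mathrm{tr}(\rho\Phi)$, where $\Phi=U^\dagger M_0U$. Each parameter occurs in exactly one gate $e^{-i\theta_jH_j/2}$. The circuit is *Clifford–Pauli* if $M_0$ and the $H_j$ are Pauli strings and the fixed gates are Clifford.

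An *Euler block* is $R=R_Z(\omega)R_Y(\beta)R_Z(\phi)$, and an *Euler layer* has one block on each qubit. The Strong PQC is $U=E_LR_L\cdots E_1R_1$, with Euler layers $R_\ell=\bigotimes_jR_{\ell,j}$ and CNOT rings $E_\ell$. The range-one ring is $\mathrm{CNOT}_{n\to1}\mathrm{CNOT}_{n-1\to n}\cdots\mathrm{CNOT}_{1\to2}$.

**Two-layer Clifford class.** Let $n\ge3$ and $U=E_2R_2E_1R_1$, where $E_1$ is Clifford and $E_2^\dagger M_0E_2=Z_k$. Assume that the strings $P_T=E_1^\dagger T_kE_1$, $T\in\{X,Y,Z\}$, have pairwise distinct supports. For $T\in\{X,Y\}$, let $S_T$ be the set of qubits on which these strings contain $T$ and no other nonidentity factor. For $j\in S_T$, put $\mu_j=R_{1,j}^\dagger TR_{1,j}$. Let $\Delta=|S_X|+|S_Y|$.

A parameter is *frozen* if $\Phi$ does not depend on it. Let $q$ be the number of frozen parameters and $r_0=\operatorname{rank}\mathrm d\Phi$.

**Fact 2.1** (Anonymous, 2026, Theorem 4.6, Eq. (45), Corollary 4.7)**.** *There is an open dense set $\Omega_C$ on which each $\mathrm d\mu_j$ has rank two and $\ker\mathrm d\Phi$ is the direct sum of the frozen directions and the $\Delta$ lines $\ker\mathrm d\mu_j$, each within its own Euler block. Thus $r_0=6n-q-\Delta$, and the Euclidean Lie-closure rank is $r_0+\Delta$. The value $\Delta=n-1$ occurs. For range-one rings and $M_0=Z_1Z_n$, one has $k=1$, $S_X=\{1\}$, $S_Y=\varnothing$ and $q=4n-4$.*

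### 2.2 Conservation Laws in Preconditioned Flows

We consider $\dot\theta=-\mathsf P(\theta)\nabla L_{\mathcal D}(\theta)$, where $L_{\mathcal D}$ is the squared loss on an arbitrary set $\mathcal D$ of labelled states. The symmetric matrix $\mathsf P$ does not depend on $\mathcal D$.

The loss gradients span the row space of $\mathrm d\Phi$ (Anonymous, 2026, Section 3.1). Hence a local smooth function $h$ is conserved for all data exactly when

$$\xi_\alpha h=0\quad\text{for all Hermitian }\alpha,\qquad \xi_\alpha=\mathsf P\,\nabla\langle\alpha,\Phi\rangle. \tag{1}$$

Equivalently, $\mathrm d\Phi(\mathsf P\nabla h)=0$. We call such an $h$ a *law*.

Let $r_{\rm Lie}$ be the rank of the Lie closure of the $\xi_\alpha$. Where it is locally constant, a model with $p$ parameters has exactly $p-r_{\rm Lie}$ independent laws, by the Frobenius theorem (Marcotte et al., 2023, Theorem 3.3). Any such family is *complete*: every law is locally a function of its members. The *rank gap* is $r_{\rm Lie}-r_0$.

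**Definition 2.2.** *Let $g_j=\langle\partial_j\Phi,\partial_j\Phi\rangle$. The* diagonal natural gradient *(DNG) flow keeps the frozen parameters fixed and evolves the others by*

$$\dot\theta_j=-\partial_jL_{\mathcal D}/g_j .$$

*Its domain $\Theta^\circ$ is the open dense set on which these $g_j$ are positive.*

**Remark 2.3.** For Haar-random pure inputs, $\mathbb E[\partial_iF_\rho\,\partial_jF_\rho]=\langle\partial_i\Phi,\partial_j\Phi\rangle/(2^n+1)$. Up to a constant, $g_j$ is therefore the diagonal of the population Fisher matrix for such inputs. This metric stays fixed while the training set varies. For a rank-one projector $M_0$, it is proportional to the diagonal Fubini–Study metric of Stokes et al. (2020).

## 3 DATA-INDEPENDENT CONSERVATION LAWS OF THE DNG FLOW

### 3.1 A Nonlinear Law for Euler Blocks

Define, locally or modulo $2\pi$,

$$h_X(\phi,\beta,\omega)=\phi-\arg(\cos\omega\cos\beta+i\sin\omega),\qquad h_Y(\phi,\beta,\omega)=h_X(\phi,\beta,\omega-\tfrac\pi2). \tag{2}$$

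**Proposition 3.1** (Euler law)**.** *In any circuit, suppose that the observable reaching an Euler block from the readout side has the form $I\otimes A+T\otimes B$. Here $T\in\{X,Y\}$ is fixed and acts on the qubit of the block, and $B\not\equiv0$. Then $h_T$, evaluated on the angles of that block, is a DNG law.*

The proof is in Appendix B.1.1. The next remark explains the mechanism in a second setting.

**Remark 3.2** (Variational eigensolvers)**.** Let an ansatz apply $R_X(a)$, $R_Y(b)$, $R_Z(c)$, in this order and with separate angles, to each qubit of $|0\cdots0\rangle$, and then continue arbitrarily. Before the third gate, a qubit has Bloch vector $v=(\cos a\sin b,-\sin a,\cos a\cos b)$. The coordinates $(a,b)$ are orthogonal, so the diagonal metric on them is the round metric of the sphere.

Let $\alpha$ be the tangential gradient of the energy with respect to $v$, and put $k=e_z\times v$. Up to a common constant, the diagonal quantum natural gradient flow gives $\dot v=-\alpha$ and $\dot c=-\langle\alpha,k\rangle/|k|^2$. The longitude of $v$ changes at the rate $\langle k,\dot v\rangle/|k|^2=\dot c$. Hence $c-\arg(\cos a\sin b-i\sin a)$ is conserved on each qubit, for every Hamiltonian.

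### 3.2 Counting Laws One Gate at a Time

Consider a Clifford–Pauli circuit. Each frozen gate contributes its own parameter as a law, so we delete these gates. We number the others **from the readout towards the input**, and "earlier" refers to this order. After the fixed gates are moved to the input, $\Phi$ equals $\Phi_p$ up to a fixed isometry, where

$$\Phi_0=M_0,\qquad \Phi_j=O_j\Phi_{j-1},\qquad O_j=e^{\theta_jD_j},\qquad D_j=\tfrac i2[H_j,\cdot\,].$$

Put $v_j=D_j\Phi_{j-1}$, so that $g_j=\langle v_j,v_j\rangle$. The *normalized tangent kernel* is

$$\Lambda_j=\sum_{i\le j}\frac{\partial_i\Phi_j\,(\partial_i\Phi_j)^\top}{g_i}=O_j\Big(\Lambda_{j-1}+\frac{v_jv_j^\top}{g_j}\Big)O_j^\top. \tag{3}$$

**Proposition 3.3.** *Every DNG law of $\Phi_{j-1}$ is a DNG law of $\Phi_j$. From $\Phi_{j-1}$ to $\Phi_j$, the generic number of independent laws increases by zero or one.*

When it increases, we say that gate $j$ *adds a law*.

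**Theorem 3.4** (Pole criterion)**.** *Suppose that gate $j$ adds a law. Let $t<j$ be such that $D_j$ commutes with $D_k$ for all $t<k<j$. At every complex point where $g_j=0$ and $g_i\ne0$ for all $i<j$, the vectors*

$$D_j\Phi_t\qquad\text{and}\qquad \Lambda_tD_j^2\Phi_t \tag{4}$$

*are linearly dependent.*

Both proofs are in Appendix B.1.2. The criterion excludes a law using only first derivatives of the circuit at one complex point.

## 4 EXPLICIT CONSERVATION LAWS AND RANK GAPS

### 4.1 Closing the Gap in Two-Layer Clifford Circuits

**Theorem 4.1** (Zero rank gap)**.** *For every circuit in the two-layer Clifford class, the DNG flow has $r_{\rm Lie}=r_0$ on $\Omega_C\cap\Theta^\circ$. A complete family of laws there consists of the $q$ frozen parameters and the $\Delta$ functions*

$$h_T(\phi_{1,j},\beta_{1,j},\omega_{1,j}),\qquad j\in S_T,\quad T\in\{X,Y\}.$$

*Every linear law involves only frozen parameters. The same conclusions hold for the block-diagonal natural gradient whose blocks are the six layers of parallel rotations.*

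The proof is in Appendix B.2.1. In particular, the family with the largest Euclidean gap acquires $n-1$ nonlinear laws.

### 4.2 A Lower Bound for Well-Conditioned Preconditioners

The DNG preconditioner degenerates at the boundary of $\Theta^\circ$. Some such degeneration is necessary.

**Theorem 4.2** (Persistence of the gap)**.** *Take a circuit in the two-layer Clifford class with $\Delta\ge1$. Let $\mathsf P$ be smooth and positive definite on $\mathbb R^{6n}$, with bounded condition number.*

*(i) On a nonempty open subset of $\Omega_C$, we have $r_{\rm Lie}\ge r_0+1$.*

*(ii) If $\mathsf P$ is also real analytic and block diagonal with respect to the Euler blocks, then $r_{\rm Lie}\ge r_0+\Delta$ generically. Each block may depend on all parameters.*

*(iii) For every $\varepsilon>0$, the damped preconditioner $\mathsf P=\operatorname{diag}(g_j+\varepsilon)^{-1}$ has generic gap exactly $\Delta$.*

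The proof is in Appendix B.2.2. With zero gap, driving a Bloch vector once around the equator would have to return the parameters to their starting values. We show that it must also increase $\phi+\omega$ by $2\pi$.

### 4.3 Complete Laws for Strong PQCs of Arbitrary Depth

A *Clifford point* has all angles in $\frac\pi2\mathbb Z$. An Euler layer is *lit* if, at some Clifford point, the observable reaching it from the readout side is a string of full support. An entangler is *spreading* if it is a CNOT circuit that conjugates no weight-one string to a weight-one string.

**Theorem 4.3** (No laws beyond a lit layer)**.** *In a Clifford–Pauli circuit, suppose that a lit Euler layer is followed, towards the input, by a spreading entangler and another Euler layer. Then the latter layer is lit, none of its gates is frozen, and none adds a DNG law.*

**Corollary 4.4.** *Consider the DNG flow of the Strong PQC with $n\ge3$ and range-one rings, near generic parameters.*

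*(i) For every nonidentity Pauli readout and every $L\ge3$, the laws are exactly those of the last three layers.*

*(ii) For $M_0=Z_1Z_n$ and every $L\ge2$, the following $4n-3$ laws form a complete family:*

$$\omega_{L,1},\qquad(\phi_{L,j},\beta_{L,j},\omega_{L,j})_{j=2}^n,\qquad(\omega_{L-1,j})_{j=3}^n,\qquad h_X(\phi_{L-1,1},\beta_{L-1,1},\omega_{L-1,1}).$$

The proofs are in Appendix B.2.3.

### 4.4 Complete Laws for Matchgate Rotation Circuits

Let $\Gamma_1,\dots,\Gamma_N$, $N\ge2$, be pairwise anticommuting Pauli strings, such as Majorana operators. A *matchgate rotation circuit* has readout $\Gamma_1$, no fixed gates, and any sequence of generators $i\Gamma_a\Gamma_b$ with $a<b$. Then $\Phi_j=\sum_ax_a\Gamma_a$, and the gate on the pair $\{a,b\}$ multiplies $x_a+ix_b$ by $e^{i\theta}$. We identify $\Phi_j$ with $x\in\mathbb R^N$ and delete frozen gates.

A coordinate is *occupied* once it is not identically zero. A gate is a *repeat* if the most recent gate touching either of its coordinates acts on the same pair. A *run* consists of a gate that is not a repeat and all its successive repeats. A run is *opening* if one of its coordinates was unoccupied before it, and *closing* otherwise.

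The runs form a forest. The parent of an opening run is the run that last touched its occupied coordinate. The first run and all closing runs are roots. We assign weights in order:

- An opening run of length $\ell$ has weight $\ell$.
- For a closing run of length $\ell$ on $\{a,b\}$, consider the two runs that last touched $a$ and $b$. If they are joined by a path whose runs all have the same finite weight $m$, the closing run is *balanced at level $m$* and has weight $m+\ell$. Otherwise its weight is $\infty$.

**Theorem 4.5** (Classification)**.** *Near generic parameters, a complete family of DNG laws of a matchgate rotation circuit consists of:*

*(a) the frozen parameters;*

*(b) $\theta_j-\theta_i$, for consecutive gates $i,j$ of a run;*

*(c) $m\theta_j-\arg(x_a+ix_b)$ with $x=\Phi_{j-1}$, for the first gate $j$ of each run on $a<b$ that is balanced at level $m$.*

*The linear laws are spanned by (a) and (b). The generic rank gap is the number of unbalanced closing runs. At any depth there are at most $N-2$ laws of type (c), and this number is attained for every $N$.*

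The proof is in Appendix B.2.4.

**Example 4.6.** Begin with the gate $\{1,2\}$. For $r=2,\dots,N-1$, append $r-1$ copies of $\{r,r+1\}$ and then one copy of $\{1,r+1\}$. By induction, the runs on $\{1,r\}$ and $\{r,r+1\}$ both have weight $r-1$. The run on $\{1,r+1\}$ is therefore balanced, and the circuit has $N-2$ nonlinear laws.

## 5 CONCLUSION

In the two-layer Clifford class, rank separation survives every smooth, uniformly well-conditioned change of metric, at least on an open set. It disappears under the undamped diagonal natural gradient, which turns each missing direction into a nonlinear invariant. The poles of this flow also allow completeness proofs at arbitrary depth in the two families above.

Our results concern continuous time, exact gradients and a metric that is independent of the training set. We do not claim exact conservation under finite steps or minibatch Fisher estimates. A classification of DNG laws for all Clifford–Pauli circuits remains open.

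### REPRODUCIBILITY STATEMENT

The paper contains no numerical experiments. Apart from the cited results and standard facts of analysis and geometry, all proofs are given below.

## REFERENCES

Anonymous. Conservation laws in parameterized quantum circuits: Complete characterizations and rank separation. *arXiv:2612.38417*, 2026.

Daniel R. Baker and Charles W. Wampler. On the inverse kinematics of redundant manipulators. *International Journal of Robotics Research*, 7(2), 1988.

Richard Jozsa and Akimasa Miyake. Matchgates and classical simulation of quantum circuits. *Proceedings of the Royal Society A*, 464, 2008.

Sibylle Marcotte, Rémi Gribonval, and Gabriel Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. In *NeurIPS*, 2023.

Sibylle Marcotte, Rémi Gribonval, and Gabriel Peyré. Keep the momentum: Conservation laws beyond Euclidean gradient flows. In *ICML*, 2024.

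Ferdinando A. Mussa-Ivaldi and Neville Hogan. Integrable solutions of kinematic redundancy via impedance control. *International Journal of Robotics Research*, 10(5), 1991.

Nikita A. Nemkov, Evgeniy O. Kiktenko, and Aleksey K. Fedorov. Fourier expansion in variational quantum algorithms. *Physical Review A*, 108:032406, 2023.

Khang Nguyen and Guido Montúfar. On parameter symmetries and conservation laws in gradient flow. *arXiv:2609.34549*, 2026.

Tzila Shamir and Yosef Yomdin. Repeatability of redundant manipulators: Mathematical solution of the problem. *IEEE Transactions on Automatic Control*, 33(11), 1988.

James Stokes, Josh Izaac, Nathan Killoran, and Giuseppe Carleo. Quantum natural gradient. *Quantum*, 4:269, 2020.

Vivien Vandaele, Simon Perdrix, and Christophe Vuillot. Optimal number of parametrized rotations and Hadamard gates in parametrized Clifford circuits with non-repeated parameters. *arXiv:2407.07846*, 2024.

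John van de Wetering, Richie Yeung, Tuomas Laakkonen, and Aleks Kissinger. Optimal compilation of parametrised quantum circuits. *arXiv:2401.12877*, 2024.

Jinran Yi and Lei You. Lost in discretization: Which conservation laws survive gradient steps? *arXiv:2612.47272*, 2026.

# Appendix

## A Related Work

**Conservation laws.** The closest work is Anonymous (2026), from which we take the two-layer class, its Jacobian kernel and the question of rank gaps. Its completeness results for noncommuting circuits concern Euclidean flow and at most two layers. Marcotte et al. (2024) extend the Lie-algebraic framework to other metrics and show that Euclidean laws survive under the full natural gradient. Nguyen and Montúfar (2026) and Yi and You (2026) count laws in deep classical networks. The latter also use repeated brackets that produce increasing powers of a denominator, in a Vandermonde argument for linear networks.

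**Redundant manipulators.** Zero rank gap corresponds to *repeatability* in robotics, which Shamir and Yomdin (1988) characterized by a Lie-bracket condition. Mussa-Ivaldi and Hogan (1991) constructed integrable weighted pseudoinverses. Baker and Wampler (1988) gave topological obstructions to repeatable tracking over a whole sphere. Theorem 4.2 follows that line of thought. Its proof must also handle singular configurations, because gradient flow is not assumed to avoid them or to track every path.

**Circuit structure.** The linear laws in Theorem 4.5(b) correspond to rotation merging (van de Wetering et al., 2024; Vandaele et al., 2024). The description of matchgates by plane rotations is standard (Jozsa and Miyake, 2008). So is the expansion over Pauli strings used in Appendix B.2.3 (Nemkov et al., 2023).

## B Theoretical Proofs

Exchanging adjacent commuting gates changes neither $\Phi$ nor any $g_j$. We use this freely.

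### B.1 Proofs for Section 3

#### B.1.1 Proof of Proposition 3.1

The case $T=Y$ follows from $T=X$ by shifting $\omega$. The block outputs $I\otimes A+\mu\otimes B$ with $\mu=R^\dagger XR$, and the remaining gates apply an isometry independent of its angles. The Bloch vector of $\mu$ is the rotation by $-\phi$ about the $z$-axis of

$$(\cos\omega\cos\beta,\,-\sin\omega,\,\cos\omega\sin\beta).$$

With this last rotation undone, its derivatives are

$$\begin{aligned}\partial_\phi\mu&=(-\sin\omega,\,-\cos\omega\cos\beta,\,0),\\ \partial_\beta\mu&=\cos\omega\,(-\sin\beta,\,0,\,\cos\beta),\\ \partial_\omega\mu&=(-\sin\omega\cos\beta,\,-\cos\omega,\,-\sin\omega\sin\beta).\end{aligned} \tag{5}$$

Hence $(g_\phi,g_\beta,g_\omega)=b\,(\kappa,\cos^2\omega,1)$, where $\kappa=1-\cos^2\omega\sin^2\beta$ and $b=\|X\otimes B\|^2$. Differentiating (2) gives

$$\mathrm dh_X=\mathrm d\phi-\kappa^{-1}(\sin\omega\cos\omega\sin\beta\,\mathrm d\beta+\cos\beta\,\mathrm d\omega).$$

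Therefore

$$b\,\kappa\cos\omega\;\mathsf P\nabla h_X=\cos\omega\,\partial_\phi-\sin\omega\sin\beta\,\partial_\beta-\cos\omega\cos\beta\,\partial_\omega .$$

By (5), the right side annihilates $\mu$ and hence $\Phi$. Now apply (1). □

#### B.1.2 Proofs of Proposition 3.3 and Theorem 3.4

*Proof of Proposition 3.3.* Let $\xi_\alpha$ be the DNG fields of $\Phi_{j-1}$, and put

$$\zeta_\alpha=\xi_\alpha+\frac{\langle\alpha,v_j\rangle}{g_j}\,\partial_j. \tag{6}$$

The DNG field of $\Phi_j$ indexed by $\alpha$ equals $\zeta_{O_j^\top\alpha}$ pointwise. The two families thus have the same laws and the same pointwise Lie closure. Laws of $\Phi_{j-1}$ are annihilated by (6).

Let $\mathbb F$ be the field of complex rational functions of $e^{i\theta_1},\dots,e^{i\theta_{j-1}}$. Let $\mathcal L$ and $\mathcal L'$ be the $\mathbb F$-spans of the $\xi_\alpha$ and of the $\zeta_\alpha$, respectively, together with their iterated brackets. Both spaces are closed under brackets by the Leibniz rule, and their dimensions are the generic Lie-closure ranks.

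No coefficient depends on $\theta_j$, so dropping the last component respects brackets and maps $\mathcal L'$ onto $\mathcal L$. The kernel is either $\mathbb F\partial_j$ or $0$. The number of laws is unchanged in the first case and increases by one in the second. □

*Proof of Theorem 3.4.* Write $g=g_j$ and $Q=O_{j-1}\cdots O_{t+1}$. Since $Q$ commutes with $D_j$, we have $v_j=QD_j\Phi_t$ and $g=\langle D_j\Phi_t,D_j\Phi_t\rangle$. It follows that

$$\xi_\alpha g=-2\langle\alpha,Q\Lambda_tD_j^2\Phi_t\rangle .$$

Suppose the vectors (4) are independent at a point $\theta^*$ as in the statement. Choose constant complex vectors $\alpha,\alpha'$ such that, at $\theta^*$,

$$\xi_\alpha g=1,\qquad \xi_{\alpha'}g=0,\qquad\langle\alpha',v_j\rangle=1.$$

The fields $V=\zeta_\alpha/(\xi_\alpha g)$ and $W=\zeta_{\alpha'}-(\xi_{\alpha'}g)V$ lie in $\mathcal L'$. They have the form

$$V=V_0+\frac fg\,\partial_j,\qquad W=W_0+\frac{l_0}g\,\partial_j,$$

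where $V_0,W_0,f,l_0$ are holomorphic near $\theta^*$. Moreover, $V_0g\equiv1$, $W_0g\equiv0$ and $l_0(\theta^*)=1$.

Put $W_m=\mathrm{ad}_{V_0}^mW_0$. These fields are holomorphic near $\theta^*$ and satisfy $W_mg\equiv0$. By induction,

$$\mathrm{ad}_V^mW=W_m+\frac{l_m}{g^{m+1}}\,\partial_j,\qquad l_{m+1}=-(m+1)l_m+g\,V_0l_m-g^{m+1}W_mf .$$

In particular, $l_m(\theta^*)=(-1)^mm!\neq0$.

Gate $j$ adds a law, so $\mathcal L'\to\mathcal L$ is injective. The last component of an element of $\mathcal L'$ is therefore a fixed $\mathbb F$-linear combination of its other components. Let $d\not\equiv0$ be a common polynomial denominator of the coefficients of this combination. Then $d\,l_m/g^{m+1}$ is holomorphic near $\theta^*$ for every $m$. Thus $d$ vanishes to infinite order at $\theta^*$, a contradiction. □

### B.2 Proofs for Section 4

#### B.2.1 Proof of Theorem 4.1

The observable reaching the first layer is $\sum_Ta_TP_T$, where $(a_X,a_Y,a_Z)$ is the Bloch vector of $R_{2,k}^\dagger ZR_{2,k}$. Proposition 3.1 thus applies at every qubit of $S_X\cup S_Y$.

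The listed functions involve disjoint sets of parameters and have nonzero differentials. They are therefore $q+\Delta=6n-r_0$ independent laws, which gives $r_{\rm Lie}\le r_0$. The fields $\xi_\alpha$ already span a space of dimension $r_0$, so equality and completeness follow.

The gradient of a linear law is constant. By completeness, its restriction to a block in $S_T$ is parallel to $\nabla h_T$. The direction of $\nabla h_T$ is not constant on any open set, so this restriction vanishes. Hence the law involves only frozen parameters.

Finally, $\Phi$ is a sum of three tensor products with distinct supports, and derivatives of different summands are orthogonal. Within a summand, each local factor has constant norm and is orthogonal to its own derivatives. First-layer derivatives on different qubits are therefore orthogonal. Only qubit $k$ is active in the second layer. The block-diagonal metric thus equals the diagonal one. □

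#### B.2.2 Proof of Theorem 4.2

Regard $\mu=R^\dagger XR$ as a map to $S^2$. By (5), it is a submersion outside

$$\Sigma=\{\cos\omega=\sin\beta=0\}.$$

**Lemma B.1.** *Give $\mathcal N=\mathbb R^3\times\mathbb R^k$, $k\ge0$, a smooth Riemannian metric of bounded condition number, and let $\mu$ depend on the first three coordinates. The orthogonal complement $\mathcal H$ of $\ker\mathrm d\mu$ is not involutive on $\mathcal N\setminus\Sigma$.*

*Proof.* Dividing the metric by its trace leaves $\mathcal H$ unchanged, so we may assume that it is uniformly comparable to the Euclidean metric. Gradients and norms below refer to this metric. Suppose that $\mathcal H$ is involutive.

The height and the negative longitude of $\mu$ are

$$w=\cos\omega\sin\beta,\qquad u=\phi+\arg(\cos\omega\cos\beta+i\sin\omega).$$

The fields $A=\nabla u$ and $B=\nabla w$ are smooth on $\{|w|<1\}$ and span $\mathcal H$ there, away from $\Sigma$.

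*The field $A$ is tangent to $\Sigma$.* Put $y=(y_1,y_2)=(\cos\omega,\sin\beta)$. Then $B=y_1\nabla y_2+y_2\nabla y_1$, and on $\Sigma$,

$$[A,B]=(Ay_1)\nabla y_2+(Ay_2)\nabla y_1 .$$

Divide the identity $A\wedge B\wedge[A,B]=0$ by $y_1$ and approach $\Sigma$ within $\{y_2=0\}$. Since $A,\nabla y_1,\nabla y_2$ are independent on $\Sigma$, we obtain $Ay_2=0$ there. Similarly $Ay_1=0$. Hence $Ay=O(|y|)$ and $Aw=O(|y|^2)$, locally uniformly near $\Sigma$.

*The lift of rotation is complete.* On $\{|w|<1\}\setminus\Sigma$, define

$$\tilde A=A-\frac{Aw}{|B|^2}B,\qquad V=\frac{\tilde A}{|\tilde A|^2}.$$

Then $V\in\mathcal H$, $Vu=1$ and $Vw=0$. The covector dual to $\tilde A$ has $\mathrm d\phi$-coefficient one, so $|\tilde A|$ is bounded below and $V$ is bounded. Near $\Sigma$, the norm $|B|$ is comparable to $|y|$, so $Vy=O(|y|)$ locally uniformly. By Grönwall's inequality, no trajectory reaches $\Sigma$ in finite time. Thus $V$ is complete.

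*Its time-$2\pi$ map fixes the origin.* The preimage of a compact subset of the open northern hemisphere avoids $\Sigma$, and is compact modulo the periods and translations in $\mathbb R^k$. A lift to $\mathcal H$ is a preimage of least norm, so lifts of unit tangent vectors are uniformly bounded there. Every path in the open hemisphere therefore lifts.

The leaves of an involutive distribution with this lifting property cover the base. The hemisphere is simply connected, so its loops lift to loops. Hence the time-$2\pi$ map of $V$ is the identity on $\{0<w<1\}$. By continuity it fixes the origin, which lies in $\{w=0\}\setminus\Sigma$.

*Contradiction.* The trajectory of the origin stays in its component of $\{w=0\}\setminus\Sigma$, namely $\{\beta=0,\ |\omega|<\pi/2\}$. On this component $\mathrm du=\mathrm d(\phi+\omega)$. The real-valued function $\phi+\omega$ therefore increases by $2\pi$ along a closed trajectory, which is impossible. □

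*Proof of Theorem 4.2.* After shifting $\omega$ on $S_Y$, we may treat all $\Delta$ special blocks as blocks of type $X$.

(i) Let $\Pi$ consist of the maps $\mu_j$ and all nonfrozen coordinates outside the special blocks. It is a submersion on the open set $\Omega'$ where no special block lies in $\Sigma$. By Fact 2.1, $\ker\mathrm d\Pi=\ker\mathrm d\Phi$ on the dense subset $\Omega_C$.

Let $\mathcal G$ be the orthogonal complement of $\ker\mathrm d\Pi$ for the metric $\mathsf P^{-1}$. On $\Omega_C$ it is spanned by the $\xi_\alpha$. If $r_{\rm Lie}=r_0$ throughout $\Omega_C$, then $\mathcal G$ is involutive there, and by continuity on $\Omega'$.

Choose one special block. In every other special block set $(\beta,\omega)=(\pi/2,0)$, so that $\mu_j$ is the north pole, and leave $\phi$ free. Fix the coordinate components of $\Pi$ and leave the frozen coordinates free. The resulting affine space $\mathcal N\cong\mathbb R^3\times\mathbb R^k$ is a component of a regular level set of $\Pi$ with the chosen $\mu$ omitted.

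On $\mathcal N\setminus\Sigma$, the distribution $\mathcal G\cap T\mathcal N$ is the orthogonal complement of $\ker\mathrm d\mu$ in $T\mathcal N$. It is involutive, because its brackets lie in $\mathcal G$ and are tangent to $\mathcal N$. This contradicts Lemma B.1. So $r_{\rm Lie}>r_0$ at some point of $\Omega_C$, and hence near that point.

(ii) For a special block $j$, the fields $\mathsf P\nabla\langle\alpha,\mu_j\rangle$ move only that block, and on $\Omega_C$ they are sections of $\mathcal G$. Fix all other parameters and apply Lemma B.1 with $k=0$. At some point, these fields and their brackets span all three directions of the block. By analyticity, this holds generically. Each special block thus contributes one direction beyond $\mathcal G$.

(iii) Since $0\le g_j\le1$, part (ii) applies. The frozen parameters remain laws, so $r_{\rm Lie}\le6n-q=r_0+\Delta$. □

#### B.2.3 Proofs of Theorem 4.3 and Corollary 4.4

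Let $\mathcal R$ be the lit layer, $E$ the entangler and $\mathcal R'$ the next layer. We use the qubit frame of $\mathcal R$. Its generators have weight one, while those of $\mathcal R'$ are $EY_aE^\dagger$ and $EZ_aE^\dagger$, of weight at least two. We need two observations.

**(a)** *For any nonidentity strings $P,P'$, some full-support string anticommutes with both.* Put $\chi(P)=(-1/3)^{\mathrm{wt}(P)}$. The fraction of full-support strings with this property is

$$\tfrac14\big(1-\chi(P)-\chi(P')+\chi(PP')\big)\ge\tfrac14\big(1-\tfrac29-\tfrac13\big)>0 .$$

**(b)** *Let $T\ne T'$ belong to $\{X,Y,Z\}$. An Euler block receiving a nonidentity Pauli operator has Clifford angles at which its output is $\pm T$ and its $\beta$- or $\phi$-derivative is $\pm T'$.* The $\omega$ and $\beta$ gates can produce either $X$ or $Z$. If $T\in\{X,Y\}$, produce $X$ and choose $\phi$ accordingly; the two derivatives are then the other two Pauli operators. If $T=Z$, the $\beta$-derivative is $\pm X$ before the $\phi$ gate, and $\phi\in\{0,\pi/2\}$ turns it into $\pm T'$.

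*Proof of Theorem 4.3.* By (b), every full-support string leaves $\mathcal R$ at some Clifford point. With the angles of $\mathcal R'$ set to zero, (a) shows that no gate of $\mathcal R'$ is frozen. CNOT circuits preserve $X$-strings and $Z$-strings. Hence $F=X^{\otimes n}EZ^{\otimes n}E^\dagger$ and $E^\dagger FE$ both have full support, and $\mathcal R'$ is lit.

Order both layers block by block, and suppose that gate $j$ of $\mathcal R'$ adds a law.

*Choice of $t$.* If $j$ is a $\beta$ or $\phi$ gate, take $t=j-1$ and any $c\in\operatorname{supp}H_j$. If $j$ is an $\omega$ gate, then $H_j$ is a $Z$-string. Choose distinct $b,c\in\operatorname{supp}H_j$, place block $b$ last in $\mathcal R$, and let $t$ be its $\beta$ gate. In both cases the following hold.

1. $H_t$ anticommutes with $H_j$. For $t<k<j$, the string $H_k$ commutes with $H_j$ and differs from it.
2. Every full-support string anticommuting with $H_t$ occurs as $\Phi_t$ at a Clifford point. In the second case, such a string has $X$ or $Z$ on qubit $b$, so the missing $\phi$ gate is not needed.
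3. Neither $H_t$ nor $H_tH_j$ is a weight-one string on qubit $c$.

*The intermediate gates do not share the poles.* For real $\theta'=(\theta_1,\dots,\theta_{t-1})$ and $t<k\le j$, let $f_k(\theta_t)=\langle D_k\Phi_t,D_k\Phi_t\rangle$. This is $g_k$ when the intermediate angles are zero. It is nonnegative for real $\theta_t$ and has the form $A+\operatorname{Re}(Be^{2i\theta_t})$ there, since $D_k^2$ is diagonal in the Pauli basis.

In the variable $z=e^{2i\theta_t}$, the zeros of such a function come in pairs $z_0,1/\bar z_0$, and a zero on the unit circle is double. Two such functions with a common complex zero are therefore linearly dependent.

Fix $t<k<j$. Let $P'=H_k$ if $H_k$ commutes with $H_t$, and $P'=H_jH_k$ otherwise. By (a), choose a full-support $F$ anticommuting with $H_t$ and $P'$. By property 2, both $F$ and $FH_t$ occur as $\Phi_t$ for one Clifford value of $\theta'$. One of them anticommutes with $H_j$. The other commutes with $H_j$ and anticommutes with $H_k$. Thus $f_j$ and $f_k$ are independent at this $\theta'$, and hence at generic $\theta'$.

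Theorem 3.4 now shows that the vectors (4) are dependent at every zero of $f_j$, for generic real $\theta'$. By continuity of zeros, this extends to every real $\theta'$ with $g_1,\dots,g_t>0$ and $f_j\not\equiv0$.

*A limit that violates the criterion.* By (a), choose a full-support $F$ anticommuting with $H_t$ and $H_tH_j$. It commutes with $H_j$. Choose a weight-one string $C$ on qubit $c$ that anticommutes with both $F$ and $H_j$.

By (b) and property 2, there are a Clifford point $\theta^0$ and a gate $s<t$ in block $c$ of $\mathcal R$ such that, at $\theta^0$,

$$\Phi_t=\pm F,\qquad F':=\partial_s\Phi_t\propto FC,\qquad F'':=\partial_t\Phi_t\propto FH_t .$$

The signed strings $F'$ and $F''$ anticommute with $H_j$, and they are distinct by property 3. For $i<t$, set $\theta_i=\theta_i^0+\epsilon^{w_i}$, where the $w_i$ are distinct powers of two and $w_s=1$.

We claim that each vector $\partial_i\Phi_{t-1}$, $i<t$, and the vector $v_t$ tend after normalization to signed strings as $\epsilon\downarrow0$. Indeed, $e^{\delta D_i}$ either fixes a string $P$ or sends it to $\cos\delta\,P+\sin\delta\,D_iP$. The Clifford factors permute signed strings, and $D_i$ sends a string to a signed string or to zero. Each vector therefore expands into signed strings times products of sines and cosines, with at most one term for each set $J$ of sine positions. That term has order $\epsilon^{\sum_{i\in J}w_i}$. These orders are distinct, and the expansion is nonempty because the gate is not frozen. This proves the claim, and shows that $g_1,\dots,g_t>0$ for small $\epsilon>0$.

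Put $\theta_t=\theta_t^0+\tau$. For complex $|\tau|\le2\epsilon$,

$$\Phi_t=\pm F+\epsilon F'+\tau F''+O(\epsilon^2),\qquad f_j=\epsilon^2+\tau^2+O(\epsilon^3).$$

So $f_j$ has a zero with $\tau=i\epsilon+O(\epsilon^2)$. Along these zeros, (3) and the claim show that $\Lambda_t$ tends to a matrix $\Lambda_*$ that is diagonal in the Pauli basis. Its entry at $F''$ is at least one, from gate $t$. Divided by $\epsilon$, the vectors (4) tend to

$$D_jF'+iD_jF''\qquad\text{and}\qquad-\Lambda_*(F'+iF'').$$

The second has a nonzero $F''$ component. The first is nonzero and is supported on $FCH_j$ and $FH_tH_j$. Both strings differ from $F''$, the former by property 3. The limits are independent, a contradiction. □

*Proof of Corollary 4.4.* For the range-one ring, $P\mapsto E^\dagger PE$ acts by

$$X_a\mapsto X_aX_{a+1}\ (a<n),\quad X_n\mapsto X_1X_2X_n,\quad Z_1\mapsto Z_2\cdots Z_n,\quad Z_a\mapsto Z_1\cdots Z_a\ (a\ge2).$$

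The image of $Y_a$ is supported on the union of the supports of the images of $X_a$ and $Z_a$. Hence the ring is spreading for $n\ge3$.

A layer receiving a string with support $J\neq\varnothing$ can output any string with that support. If $1\in J$, output $X$ on $J\setminus\{1\}$, together with $Z_1$ if $n\in J$ and $Y_1$ otherwise. The image has full support, so the next layer is lit. If $1\notin J$, output $Z$ on one qubit of $J$ and $X$ on the others. The support of the image then contains $1$.

Thus layer $L-2$ is always lit, and Theorem 4.3 with Proposition 3.3 gives (i). For $M_0=Z_1Z_n$, layer $L$ receives $Z_1$, so layer $L-1$ is lit. The laws are those of the last two layers, which Theorem 4.1 lists. □

#### B.2.4 Proof of Theorem 4.5

By induction on $j$, the image of $\Phi_j$ is the unit sphere in the occupied coordinates. For $x\in\mathbb R^N$, put

$$k_{ab}(x)=x_ae_b-x_be_a,\qquad \mathcal T_{abc}(x)=\operatorname{span}(e_a,e_b,e_c)\cap x^\perp .$$

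Call an occupied pair $\{a,b\}$ *good at stage $j$* if $k_{ab}(\Phi_j)$ is an eigenvector of $\Lambda_j$ at all generic real parameters.

**Lemma B.2.** *Suppose that the last $\ell\ge1$ gates up to stage $j$ act on $\{a,c\}$, and that $b\notin\{a,c\}$ is occupied. Let $x$ and $\Lambda$ be the state and kernel before these gates, and put $\Lambda^+=\Lambda+\ell\,k_{ac}k_{ac}^\top/|k_{ac}|^2$. Then $\{a,b\}$ is good at stage $j$ if and only if $\mathcal T_{abc}(x)$ generically lies in an eigenspace of $\Lambda^+$. In that case $\mathcal T_{abc}(\Phi_j)$ lies in an eigenspace of $\Lambda_j$ with the same eigenvalue.*

*Proof.* Let $O$ be the product of the $\ell$ rotations. By (3), $\Lambda_j=O\Lambda^+O^\top$. With $\nu=O^\top e_a$,

$$O^\top k_{ab}(Ox)=\langle x,\nu\rangle e_b-x_b\nu .$$

As the total angle varies, $\nu$ traces the unit circle in $\operatorname{span}(e_a,e_c)$. For $x_b\neq0$, the displayed vector then takes every direction in the plane $\mathcal T_{abc}(x)$, while $\Lambda^+$ stays fixed. All vectors of a plane are eigenvectors exactly when the plane lies in one eigenspace. □

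**Lemma B.3.** *An occupied pair is good at stage $j$ if and only if, in the forest of the first $j$ gates, the runs that last touched its coordinates are joined by a path of constant finite weight $m$. The path may consist of one run. The eigenvalue is then $m$.*

*Proof.* We use induction on $j$, with the pair denoted by $\{a,b\}$.

*Gate $j$ avoids $a$ and $b$.* Then $v_j\perp k_{ab}$ and $O_j$ fixes $k_{ab}$, so goodness and the eigenvalue are unchanged. The run of gate $j$ has no children and is not an endpoint of the path. The path condition is therefore unchanged too.

*Gate $j$ acts on $\{a,b\}$.* If it opens a coordinate, then $\Lambda_{j-1}k_{ab}=0$ and the new eigenvalue is one. Otherwise, (3) preserves goodness in both directions and raises the eigenvalue by one. Both cases agree with the definition of the weights.

In the remaining cases, we may assume that gate $j$ acts on $\{a,c\}$ with $c\ne b$. Commute its run, of length $\ell$, to the end, and use the notation of Lemma B.2.

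*The run is opening.* Let $a'\in\{a,c\}$ be the previously occupied coordinate. The plane $\mathcal T_{abc}(x)$ is the orthogonal sum of the new coordinate axis and the line of $k_{a'b}$. On the former $\Lambda^+$ has eigenvalue $\ell$, and on the latter it agrees with $\Lambda$. So $\{a,b\}$ is good exactly when $\{a',b\}$ was good with eigenvalue $\ell$. By induction, this is the path condition.

*The run is closing.* It is an isolated root, so we must show that $\{a,b\}$ is not good. Suppose that $\Lambda^+$ acts as $\lambda$ on $\mathcal T_{abc}(x)$. Put

$$z=x_ae_a+x_ce_c,\qquad\sigma=|z|^2,\qquad u_b=x_bz-\sigma e_b .$$

Then $\Lambda k_{ac}=(\lambda-\ell)k_{ac}$ and $\Lambda u_b=\lambda u_b$.

Let $s$ be the last gate before the run that touches $a$ or $c$. Its other coordinate $d$ lies outside $\{a,c\}$, since the run does not begin with a repeat. Put $y=\Phi_s$, and let $Q$ be the product of the gates between $s$ and the run. Then $x=Qy$, the map $Q$ fixes $e_a$ and $e_c$, and

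$$\Lambda=Q\Lambda_sQ^\top+B,$$

where $B$ is symmetric, annihilates $e_a$ and $e_c$, and has norm at most $j$.

It follows that $\{a,c\}$ is good at stage $s$, with eigenvalue $\lambda-\ell$. Lemma B.2, applied to gate $s$, gives $\Lambda_su_d=(\lambda-\ell)u_d$ for $u_d=y_dz-\sigma e_d$. Evaluating $\langle u_b,\Lambda Qu_d\rangle$ in two ways yields $\ell\langle u_b,Qu_d\rangle=\langle u_b,BQu_d\rangle$, that is,

$$\ell\big(\sigma x_by_d+\sigma^2\langle e_b,Qe_d\rangle\big)=\sigma^2\langle e_b,BQe_d\rangle .$$

Hence $|x_by_d|\le(j+1)\sigma$ generically, and by continuity everywhere.

Now choose $y$ with $y_a=y_c=0$ and all other occupied coordinates nonzero. For generic angles in $Q$, all occupied coordinates outside $\{a,c\}$ are nonzero after each gate. Thus $x_by_d\ne0=\sigma$, a contradiction. □

*Proof of Theorem 4.5.* We decide which gates add a law.

If $j$ repeats $i$, then $\partial_i\Phi=\partial_j\Phi$ and $g_i=g_j$, which gives (b). If $j$ opens a coordinate $c$, then $\zeta_{e_c}$ in (6) is a nonzero multiple of $\partial_j$, so no law is added.

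Let $j$ begin a closing run on $a<b$, so that $v_j=k_{ab}$. If the run is balanced at level $m$, Lemma B.3 gives $\Lambda_{j-1}v_j=mv_j$. Since $\xi_\alpha\Phi_{j-1}=\Lambda_{j-1}\alpha$,

$$\zeta_\alpha\arg(x_a+ix_b)=\frac{\langle v_j,\Lambda_{j-1}\alpha\rangle}{g_j}=m\,\zeta_\alpha\theta_j .$$

This gives (c).

Conversely, suppose that $j$ adds a law. Let $t$ be the last earlier gate touching $a$ or $b$. After exchanging the names of $a$ and $b$ if necessary, it acts on $\{a,c\}$ with $c\ne b$. Take $x=\Phi_{t-1}$ at generic real parameters, and choose a complex $\theta_t$ such that $y=\Phi_t$ has $y_a=-ix_b$. Then

$$g_j=0,\qquad y_c^2=x_a^2+x_b^2+x_c^2>0 .$$

All occupied coordinates of $y$ outside $\{a,b\}$ are thus real and nonzero. The gates $t<k<j$ avoid $a$ and $b$, so $g_k>0$ for generic real intermediate angles. Theorem 3.4 applies.

Both $D_jy$ and $D_j^2y$ are nonzero multiples of $e=e_a+ie_b$. Hence $e$ is an eigenvector of $\Lambda_t$, and $e'=O_t^\top e$ is an eigenvector of the real symmetric matrix $\Lambda^+=\Lambda_{t-1}+v_tv_t^\top/g_t$. Moreover, $e'$ lies in the complexification of $\mathcal T_{abc}(x)$ and satisfies $\langle e',e'\rangle=0$. Its real and imaginary parts are orthogonal and of equal nonzero length, so they span that plane. The plane therefore lies in one eigenspace of $\Lambda^+$. By Lemma B.2, $\{a,b\}$ is good at stage $t$, and hence at stage $j-1$. By Lemma B.3, the run is balanced.

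*Completeness and linear laws.* We have exhibited one law for each gate that adds one. Their last parameters are distinct, so they are independent, and Proposition 3.3 gives completeness.

Suppose that a linear law $\sum_ic_i\theta_i$ lies outside the span of (a) and (b). After subtracting such laws, we may assume that its last nonzero coefficient $c_j$ belongs to the first gate of a balanced run. By (6),

$$c_jv_j=-g_j\sum_{i<j}\frac{c_i\,\partial_i\Phi_{j-1}}{g_i}.$$

This rational identity fails at the complex point constructed above, where the right side vanishes and $v_j\ne0$.

*Ranks and the sharp bound.* The generic $r_0$ is the dimension of the image sphere, which equals the number of opening runs. The generic $r_{\rm Lie}$ counts the gates that add no law, namely the first gates of opening runs and of unbalanced closing runs. This gives the stated gap.

Each run has two outgoing wires, and each wire enters at most one later run. A tree with $k$ runs uses $k-1$ of its $2k$ wires as edges, leaving $k+1$. A balanced run uses two remaining wires of one tree, taken from distinct runs. That tree therefore supports no balanced run if $k=1$, and at most $\lfloor(k+1)/2\rfloor\le k-1$ if $k\ge2$. The sum of $k-1$ over all trees counts the opening runs other than the first, so it is at most $N-2$. Example 4.6 attains this bound. □
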